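# The Communication Cost of an Unknown Dependence Graph in Distributed Sparse Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $N$ clients holds $m$ samples from an $s_0$-sparse Gaussian linear model in $\mathbb R^p$ and sends one message to a server. The feature covariance is unknown, and its inverse has at most $s_\Theta$ nonzero off-diagonal entries per row. In high dimension we determine, up to logarithmic factors, the weakest signal whose support can be recovered with a given total number of bits. Matching the centralized threshold costs $Np$ bits while $N\lesssim m/\min(s_0,s_\Theta)^2$. In larger networks the cost jumps to $Np\min(s_0,s_\Theta^2)$. A sparse precision matrix therefore shortens the messages of a large network only if its degree is below $\sqrt{s_0}$. If the clients may have different covariances, the cost in large networks is $Nps_0$, even for $s_\Theta=1$. The upper bounds come from polynomial-time protocols. The lower bounds hold for all one-shot protocols, even when the server may select a constant fraction of all features.

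**Index Terms**—Distributed learning, sparse feature selection, debiased LASSO, sparse precision matrix, communication lower bounds.

## I. Introduction

When a regression dataset is split among many clients, the simplest way to select features is in one shot: every client sends a summary, and a server combines the summaries. Barghi, Najafi and Motahari [1] proposed such a scheme. Each client thresholds a debiased LASSO estimate, and the server takes a majority vote.

Two assumptions underlie their guarantee. First, the nonzero coefficients must be at least of order $\sigma\sqrt{\log p/m}$, where $\sigma$ is the noise level. A single client can already detect such coefficients, whereas the pooled data reveal coefficients $\sqrt N$ times smaller. Second, an unknown covariance must have a sparse inverse, so that the dependence graph of the features has small degree. The authors of [1] regard the first assumption as fundamental and expect that the second can be relaxed. This raises two questions. How weak a signal can be selected with a given number of bits? How many bits does a sparse dependence graph save?

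We answer both. The degree $s_\Theta$ of the graph enters in two different ways. The network size up to which debiasing at the clients is enough depends on $\min(s_0,s_\Theta)$. The message length needed beyond that size depends on $\min(s_0,s_\Theta^2)$, and this saving disappears when the clients have different graphs. Table I gives a summary.

**Table I.** Total bits necessary and sufficient to reach the centralized signal threshold, up to logarithmic factors (Corollary 1).

| Feature covariance | $N\lesssim m/\min(s_0,s_\Theta)^2$ | Larger $N$ |
|---|---|---|
| Identity | $Np$ | $Np$ |
| Unknown, shared by all clients | $Np$ | $Np\min(s_0,s_\Theta^2)$ |
| Unknown, client-specific | $Np$ | $Nps_0$ |

The obstacle is a relevant feature that is uncorrelated with the response. It shows only through weak correlations with a few other relevant features, which no client can identify alone. The server can identify those features, but only after the messages have been sent. It must then decide whether a few of them, at unknown positions, are adjacent to the hidden feature. Our main technical result, Lemma 7, shows that the effects of the different candidate edges on the messages are nearly orthogonal, whatever the encoders are.

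### A. Related Works

Averaged debiased LASSO estimates have $\ell_\infty$ error of order $\sigma(\sqrt{\log p/(Nm)}+s_0\log p/m)$ [2], [3]. They match the centralized rate when $N\lesssim m/(s_0^2\log p)$. Javanmard and Montanari [4] showed that the bias caused by an unknown covariance depends on $\min(s_0,s_\Theta)$, and suggested estimating the precision matrix from unlabeled samples. Multi-round methods relax the limit on $N$ [5], [6]. Voting with sublinear communication is studied in [1], [7], [8].

The lower bounds of [9], [10] do not use an unknown covariance. They account for the term $p/B$ in our rate. Dagan and Shamir [11] bound the communication needed to detect one correlated pair, but their Gaussian theorem needs $m\gtrsim p^6$. Tan and Han [12] treat sparse covariance estimation when the features, rather than the samples, are split. We know of no earlier communication lower bound for regression that depends on the sparsity of the precision matrix.

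Several ingredients are borrowed. Our hard instance resembles the centralized constructions of [4], [13]. An elbow at $s_\Theta=\sqrt{s_0}$ is familiar from estimating the sum of a sparse vector [14]. Bounding a mixture of message laws through a Gram matrix follows [15]. The protocols use the debiasing program of [16], the precision estimator of [17], firm thresholding [18], and a surrogate gradient in the spirit of [5], [6]. Lemma 1 adapts leave-one-out ideas from [4], [19].

Section II states the results. Sections III and IV describe and analyze the protocols. Section V proves the lower bound, and Section VI concludes.

## II. Problem Setting and Main Results

Client $i\in[N]$ observes
$$Y_i=X_i\theta^*+\omega_i,\qquad X_i\in\mathbb R^{m\times p},\qquad \omega_i\sim\mathcal N(0,\sigma^2I_m).$$
The rows of $X_i$ have law $\mathcal N(0,\Sigma_i)$, and all rows and noises are independent. Put $n=Nm$, $\Theta_i=\Sigma_i^{-1}$ and $T=\operatorname{supp}\theta^*$. Fix $\kappa\ge2$ and $1\le s_\Theta\le p-1$. An instance is *admissible* if:

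- each $\Sigma_i$ has unit diagonal and spectrum in $[1/\kappa,\kappa]$;
- each row of each $\Theta_i$ has at most $s_\Theta$ nonzero off-diagonal entries;
- $|T|\le s_0$, and $\beta\le|\theta^*_l|\le p\sigma$ for $l\in T$.

The upper bound on $|\theta_l^*|$ is needed only for rounding. In the *shared* model all $\Sigma_i$ are equal, and in the *client-specific* model they may differ. Define
$$s_*=\begin{cases}\min(s_0,s_\Theta^2)&\text{in the shared model,}\\ s_0&\text{in the client-specific model.}\end{cases}$$

In a *$B$-bit protocol*, client $i$ computes a message $W_i\in\{0,1\}^{b_i}$ from its own data, where $\sum_ib_i\le B$. The server computes $\hat T$ from the messages. Shared randomness is allowed, and the lengths $b_i$ may depend on it but not on the data. All parameters other than $\theta^*$ and the $\Sigma_i$ are known.

**Theorem 1 (Main Results).** *There are constants $c,C>0$, depending only on $\kappa$, such that the following holds in both models. Let $L=\log(Np)$, and assume*
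$$m\ge Cs_0L^2,\qquad p\ge6ms_*^{5/2},\qquad B\ge Cs_0L.$$
*Put*
$$\psi=\min\left\{1,\ \frac1N+\frac pB+\min\left(\frac{\min(s_0,s_\Theta)^2}{m},\ \frac{s_*p}{B}\right)\right\}.$$

- **(Achievability)** *If $\beta^2\ge CL^5\sigma^2\psi/m$, a polynomial-time $B$-bit protocol returns $\hat T=T$ with probability at least $1-1/p$ on every admissible instance.*
- **(Converse)** *If $\beta^2\le cL^{-4}\sigma^2\psi/m$, every $B$-bit protocol with $|\hat T|\le p/20$ has an admissible instance on which $\mathbb P(T\subseteq\hat T)<2/3$.*

Solving for $B$ gives the cost of centralized performance.

**Corollary 1.** *Under the assumptions of Theorem 1, write $\beta^2=\Gamma\sigma^2/n$. The value $\Gamma=CL^5$ is achievable with $B=Np$ if $N\le m/\min(s_0,s_\Theta)^2$, and with $B=Nps_*$ for every $N$.*

*Conversely, suppose that $N\ge C\Gamma L^4$ and that a protocol recovers $T$ with probability at least $2/3$ on every admissible instance. Then $B\ge cNp/(\Gamma L^4)$. If also $N\ge C\Gamma L^4m/\min(s_0,s_\Theta)^2$, then $B\ge cNps_*/(\Gamma L^4)$.*

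For example, take $s_\Theta=m^{1/5}$, $s_0=m^{3/5}$, $N=m$ and $p=m^3$. Up to logarithms, the bits needed per client are $p$ for identity covariance, $pm^{2/5}$ for a shared graph, and $pm^{3/5}$ for client-specific graphs.

For $B\le p$ we have $\psi=1$. At such budgets the signal assumption of [1] is necessary up to logarithms, and sparsity of the precision matrix does not help. The converse also applies to $\ell_\infty$ estimation, since an estimate with error below $\beta/2$ determines $T$.

## III. The Proposed Algorithm

Normalize $\sigma=1$. Each client splits its data into three folds of size $m_1=\lfloor m/3\rfloor$. On the first fold it computes a pilot estimate, and on the second a gradient:
$$\hat\theta_i\in\arg\min_\theta\ \frac{\|Y-X\theta\|_2^2}{2m_1}+C\sqrt{\frac Lm}\,\|\theta\|_1,\qquad g_i=\frac{X^{\mathsf T}(Y-X\hat\theta_i)}{m_1}.$$

We use two subroutines.

**Inv.** Given $k$ feature rows with sample covariance $H$, return the matrix whose $l$th row minimizes $\frac12v^{\mathsf T}Hv-v_l+C\sqrt{L/k}\,\|v\|_1$.

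**Firm$_\lambda$.** Let $\mathcal S$ be the continuous odd function that vanishes on $[0,\kappa\lambda]$, is the identity beyond $(1+\kappa^2)\kappa\lambda$, and is affine in between. Given $\theta^0$ and directions $d^k$, iterate coordinatewise
$$\theta^{k+1}=\mathcal S(\theta^k+d^k/\kappa),\qquad 0\le k<k_*:=\lceil\kappa^4L\rceil .$$
Return $\{l:|\theta^{k_*}_l|>2\kappa\lambda\}$.

Put $K=\min\{\lfloor B/(CpL^2)\rfloor,\ Ns_0\}$. If $K\ge1$, put $N'=\min(N,K)$ and $k_1=\lfloor K/N'\rfloor$. The protocol runs one of four modes, chosen from the known parameters. In Modes 2–4 only the first $N'$ clients speak.

**Algorithm 1.**

1. *Local selection.* Client 1 runs Firm$_\lambda$ from $\hat\theta_1$ and sends the result. Here $d^k$ is the average of $x(y-x^{\mathsf T}\theta^k)$ over the $k$th of $k_*$ equal batches of its third fold.
2. *Debiasing at the clients.* Client $i$ sends $\hat\theta_i+M_ig_i$. The server averages these vectors and thresholds at $\beta/2$. If $s_\Theta\le s_0$, then $M_i$ is Inv of the third fold. Otherwise its $l$th row is any $v$ with $\|H_iv-e_l\|_\infty\le C\sqrt{L/m}$ and $v^{\mathsf T}H_iv\le2\kappa$, where $H_i$ is the sample covariance of the second fold.
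3. *Learning a shared graph at the server.* Client $i$ sends $\hat\theta_i$, $g_i$ and $k_1$ feature rows from its third fold. The server computes $M$ as Inv of all these rows and thresholds $\frac1{N'}\sum_i(\hat\theta_i+Mg_i)$ at $\beta/2$.
4. *Simulating gradient steps at the server.* Client $i$ sends $\hat\theta_i$, $g_i$ and $k_*$ batches of $k_1$ feature rows from its third fold. Let $H_i^k$ be their sample covariances. The server runs Firm$_\lambda$ from $\hat\theta_1$ with
$$d^k=\frac1{N'}\sum_i\big[g_i+H_i^k(\hat\theta_i-\theta^k)\big].$$

Transmitted numbers are clipped to $[-e^{3L},e^{3L}]$ and rounded to multiples of $e^{-10L}$. Mode 1 uses $O(s_0L)$ bits and the others use $O(KpL^2)$, so the budget is respected. The third fold has enough rows because $k_1\le s_0$.

## IV. Performance Analysis

### A. Specific Notations

Constants $c,C$ depend only on $\kappa$ and may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Put $\varepsilon=e^{-20L}$. Note that $N,m,s_0,p\le e^L$.

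We use Bernstein's inequality in the following form. Take $k\ge CL$ independent products of two centered jointly Gaussian variables with standard deviations at most $\alpha$ and $\alpha'$. Except with probability $\varepsilon$, their average is within $C\alpha\alpha'\sqrt{L/k}$ of its mean.

### B. Analysis of Performance per Client

**Lemma 1.** *With probability at least $1-e^{-15L}$, the error $h=\hat\theta_i-\theta^*$ satisfies*
$$\|h\|_2\le C\sqrt{s_0L/m},\qquad\|h\|_1\le Cs_0\sqrt{L/m},\qquad\|\Sigma_ih\|_\infty\le C\sqrt{L/m}.$$

**Lemma 2.** *If Inv receives $k\ge Cs_\Theta L$ independent rows from $\mathcal N(0,\Sigma_i)$, its output satisfies $\|M-\Theta_i\|_\infty\le Cs_\Theta\sqrt{L/k}$ with probability at least $1-e^{-15L}$.*

Both lemmas are proved in the Appendix. The third bound of Lemma 1 does not involve $s_0$, which is why the cost of Mode 3 depends only on $s_\Theta$.

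### C. Analysis at Server-Side

**Lemma 3.** *Let $\Sigma$ be a fixed symmetric matrix with spectrum in $[1/\kappa,\kappa]$, and write $d^k=\Sigma(\theta^*-\theta^k)+\xi^k$. Suppose that $\lambda\ge e^{-L}$, that $\kappa\sqrt{s_0}\lambda\le\Delta\le1$, and that $\beta\ge(2+\kappa^2)\kappa\lambda$. Suppose also that, for every $k$ and every fixed unit vector $v$,*
$$\mathbb P\big(|v^{\mathsf T}\xi^k|>\lambda,\ \|\theta^k-\theta^*\|_2\le2\Delta\big)\le e^{-10L}.$$
*Then, outside an event of probability $e^{-5L}$, Firm$_\lambda$ returns $T$ whenever $\|\theta^0-\theta^*\|_2\le\Delta$.*

*Proof.* Let $F=I-\Sigma/\kappa$, so that $\|F\|\le1-\kappa^{-2}$, and let $P$ project onto the coordinates in $T$. Define $w^0=0$ and
$$w^{k+1}=FPw^k+\xi^k/\kappa=\kappa^{-1}\sum_{t\le k}(FP)^{k-t}\xi^t.$$
Exclude the events in the hypothesis for all $k<k_*$ and all normalized nonzero rows $v$ of the matrices $(FP)^t$, $t<k_*$. There are at most $pk_*^2$ such events.

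Suppose that $\|\theta^t-\theta^*\|_2\le2\Delta$ for all $t\le k$. Summing a geometric series gives $\|w^{k+1}\|_\infty\le\kappa\lambda$, and hence
$$\mathcal S(\theta^*+w^{k+1})=\theta^*+Pw^{k+1}.$$
On the other hand, $\theta^{k+1}=\mathcal S(\theta^*+F(\theta^k-\theta^*)+\xi^k/\kappa)$. Since $\mathcal S$ is $(1+\kappa^{-2})$-Lipschitz,
$$\|\theta^{k+1}-\theta^*-Pw^{k+1}\|_2\le(1-\kappa^{-4})\|\theta^k-\theta^*-Pw^k\|_2.$$
Therefore $\|\theta^{k+1}-\theta^*\|_2\le\Delta+\kappa\sqrt{s_0}\lambda\le2\Delta$, and the induction continues. At the end, $\|\theta^{k_*}-\theta^*\|_\infty\le e^{-L}+\kappa\lambda\le2\kappa\lambda<\beta/2$. ∎

**Theorem 2.** *Each mode returns $T$ with probability at least $1-1/p$ if $m\beta^2\ge CL^2E$, where:*

| Mode | $E$ | Requirement |
|---|---|---|
| 1 | $1$ | none |
| 2 | $1/N'+\min(s_0,s_\Theta)^2/m$ | $K\ge1$ |
| 3 | $1/N'+s_\Theta^2/K$ | shared model, $K\ge Cs_\Theta L$ |
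| 4 | $1/N'+s_0/K$ | $K\ge Cs_0L$ |

*Proof.* Condition on pilots that satisfy Lemma 1. Their errors have norm at most one. Put $\xi_i=g_i-\Sigma_i(\theta^*-\hat\theta_i)$. For fixed vectors with $\|v_i\|_2\le\kappa$, Bernstein's inequality and Lemma 1 give
$$\Big|\frac1{N'}\sum_iv_i^{\mathsf T}\xi_i\Big|\le C\sqrt{\frac L{mN'}},\qquad \max_i\|g_i\|_\infty\le C\sqrt{\frac Lm},\tag{1}$$
except with probability $e^{-15L}$.

*Mode 1.* The batches have size of order $m/L$. By Bernstein's inequality, Lemma 3 applies with $\Sigma=\Sigma_1$, $\Delta=1$ and $\lambda=CL/\sqrt m$.

*Mode 3, and Mode 2 with $s_\Theta\le s_0$.* The error before thresholding is
$$\frac1{N'}\sum_i\Theta_i\xi_i+\frac1{N'}\sum_i(M_i-\Theta_i)g_i,$$
with $M_i=M$ in Mode 3. By (1) and Lemma 2, its $\ell_\infty$ norm is at most $C\sqrt{L/(mN')}+Cs_\Theta L/\sqrt{mk}$. Here $k=m_1$ in Mode 2 and $k=N'k_1\ge K/2$ in Mode 3.

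*Mode 2 with $s_\Theta>s_0$.* The rows of $\Theta_i$ are feasible, by Bernstein's inequality. The error of client $i$ is
$$(I-M_iH_i)(\hat\theta_i-\theta^*)+M_iX^{\mathsf T}\omega/m_1,$$
where $X,\omega$ belong to the second fold. The first term is at most $Cs_0L/m$ in each coordinate. Given the designs, the average of the second terms has centered Gaussian coordinates of variance at most $C/(mN')$.

*Mode 4.* Take $\Sigma=\frac1{N'}\sum_i\Sigma_i$. Then
$$\xi^k=\frac1{N'}\sum_i\xi_i+\frac1{N'}\sum_i(H_i^k-\Sigma_i)(\hat\theta_i-\theta^k).$$
The $k$th batches are independent of $\theta^k$. For $\Delta=C'\sqrt{s_0L/m}$ with $C'$ large, (1) and Bernstein's inequality give the probability hypothesis of Lemma 3 with
$$\lambda=C\big(\sqrt{L/(mN')}+\Delta\sqrt{L/K}\big).$$
Here $C$ does not depend on $C'$. Hence $\kappa\sqrt{s_0}\lambda\le\Delta$ once $C'$ and $K/(s_0L)$ are large.

Rounding changes the sample covariances in operator norm, and the vectors above in Euclidean norm, by at most $e^{-5L}$. The constants in these proofs and in the proof of Lemma 2 absorb this. ∎

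*Proof of achievability in Theorem 1.* If $K=0$, then $\psi\ge c/L^2$ and Mode 1 applies. Otherwise $1/K\le CL^2p/B+1/(Ns_0)$, so
$$\psi':=\min\Big\{1,\ \frac1{N'}+\min\Big(\frac{\min(s_0,s_\Theta)^2}m,\ \frac{s_*}K\Big)\Big\}\le CL^2\psi.$$
By Theorem 2, $m\beta^2\ge CL^3\psi'$ suffices. The extra factor $L$ covers the case $K<Cs_*L$, in which Mode 1 replaces Mode 3 or 4. ∎

## V. Analysis of Arbitrary Protocols

### A. Reduction and Tools

Let $\tau^2=c_0/(mL^2)$ for a small absolute constant $c_0$, and let $K_0=B/p$. If $K_0<1$, we may raise $B$ to $p$ without changing $\psi$. If $K_0>Ns_0$, then $\psi\le3/N$ and only the term $1/N$ needs a proof. For the other terms we thus assume $1\le K_0\le Ns_0$.

Let $A=\{1,\dots,\lfloor p/2\rfloor\}$. For each term of $\psi$ we construct a random instance whose support meets $A^c$ in one uniformly random index $j$. We also construct a reference law for the data that does not depend on $j$. Neither depends on the protocol, so we may fix the protocol's randomness. In each construction the noise variance is a fixed number in $[1/2,1]$. Rescaling $Y$ makes it $\sigma^2$ and multiplies the coefficients by at least $\sigma$.

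From now on $X_l$ denotes a *column* of a given client's design, and $\mathcal D=(X_A,Y)$. Let $Q$ be the law under which all entries of $(X,Y)$ are independent standard Gaussians. Put
$$I_i=I_Q(W_i;X_j\mid\mathcal D).$$
Since the columns are independent under $Q$, the sum of $I_i$ over $j\in A^c$ is at most $b_i$. Hence at least three quarters of the indices $j$ satisfy
$$\sum_iI_i\le8K_0.\tag{2}$$

It suffices to show that, for each such $j$, the law of the messages is within total variation $1/4$ of its reference law. Indeed, under the reference law $\mathbb P(j\in\hat T)\le1/10$ for uniform $j$. The success probability is then at most $\frac14+\frac14+\frac1{10}<\frac23$. Fix $j$ satisfying (2).

Let $\gamma=\mathcal N(0,I_m)$. We use three published inequalities.

- **Hypercontractivity [20].** In any dimension, the Gaussian noise operator satisfies $\|T_\varrho f\|_k\le\|f\|_2$ for $k\ge2$ and $\varrho^2=1/(k-1)$.
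- **Transportation [21].** Any law $\mu$ has a coupling $(z,z')$ with $\gamma$ such that $\mathbb E\|z-z'\|_2^2\le2\,\mathrm{KL}(\mu\|\gamma)$.
- **Gaussian Hölder inequality [22, Theorem 1].** If $v_1,\dots,v_u\sim\gamma$ are jointly Gaussian with joint covariance at most $2I$, then $\mathbb E\prod_lf_l(v_l)\le\prod_l(\mathbb Ef_l(v_l)^2)^{1/2}$ for all $f_l\ge0$.

The next two lemmas are proved in the Appendix. The first says that weak correlations at random positions are nearly invisible to one client.

**Lemma 4.** *For a matrix $J$ with two columns, let $\Lambda_J$ be the density, relative to the standard Gaussian law, of $m$ independent centered Gaussian rows with covariance $\left(\begin{smallmatrix}I&J\\J^{\mathsf T}&I_2\end{smallmatrix}\right)$. Let $J$ be random, with at most $m$ nonzero rows, each of squared norm at most $2\tau^2$. Suppose that the row supports $U,U'$ of two independent copies satisfy $\mathbb E2^{|U\cap U'|}\le4$. Then $\Lambda=\mathbb E_J\Lambda_J$ satisfies $\mathbb E[\Lambda\mathbf 1\{\Lambda>6\}]\le6\varepsilon$ under the standard Gaussian law.*

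We check its hypothesis as follows. Let $U$ be a uniformly random subset, of a given size at most $s$, of a set of size $P$. For any fixed $U'$ with $|U'|\le s$,
$$\mathbb E2^{|U\cap U'|}=\sum_{V\subseteq U'}\mathbb P(V\subseteq U)\le e^{s^2/P}.\tag{3}$$

For $0<\rho\le4\tau$, let $\mathsf M(v,\cdot)$ be the density of $\mathcal N(\rho v,(1-\rho^2)I_m)$ relative to $\gamma$. Let $\Pi$ be the projection onto the ball $\mathbb B$ of radius $2\sqrt m$ about the origin. Define $\bar{\mathsf M}(v,z)$ as $\mathsf M(v,\Pi z)$ clipped to $[1/2,3/2]$, and put
$$\tilde{\mathsf M}(v,z)=1+\bar{\mathsf M}(v,z)-\int\bar{\mathsf M}(v,\cdot)\,d\gamma.$$
This is a probability density in $z$.

**Lemma 5.** *We have $\iint|\mathsf M-\tilde{\mathsf M}|\,d\gamma\,d\gamma\le8\varepsilon$. For $z,z'\in\mathbb B$, we have $|\int\bar{\mathsf M}(\cdot,z)\,d\gamma-1|\le\varepsilon$ and*
$$|\bar{\mathsf M}(v,z)-\bar{\mathsf M}(v,z')|\le C\rho\big(|\langle v,z-z'\rangle|+\|z-z'\|_2\big).\tag{4}$$

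The first two terms of $\psi$ already appear for $\Sigma_i=I$, with reference law $Q$.

*The term $1/N$.* Take $\theta^*=e_j/(2\sqrt n)$ and unit noise. The KL divergence of the pooled data from the reference law is $1/8$, so Pinsker's inequality gives the claim.

*The term $p/B$.* Take $\theta^*=\rho e_j$ with $\rho^2=\tau^2/K_0$ and noise variance $1-\rho^2$. Given $\mathcal D$, the column $X_j$ has density $\mathsf M(Y,\cdot)$. Replacing $\mathsf M$ by $\tilde{\mathsf M}$ at all clients costs $O(N\varepsilon)$ in total variation. The pair $(W_i,\mathcal D)$ then has density $1+\phi$ relative to $Q$, where
$$\phi=\int\bar{\mathsf M}(Y,\cdot)\,d(\mu-\gamma)$$
and $\mu$ is the law of $X_j$ given $(W_i,\mathcal D)$ under $Q$. We have $|\phi|\le1$, and $\|Y\|_2\le2\sqrt m$ except with probability $\varepsilon$. So (4) and the transportation inequality give $\mathbb E_Q\phi^2\le C\rho^2mI_i+\varepsilon$. By (2), the $\chi^2$ divergence for all clients is at most $\exp(C\tau^2m+N\varepsilon)-1$, which is small.

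### B. A Hidden Feature and a Path to It

It remains to treat the third term. We may assume $s_0\ge2$, since otherwise that term is at most $p/B$. Put
$$s=\min(s_*,s_0-1),\qquad d=\min(s,s_\Theta),\qquad a^2d^2=\min\Big\{\frac14,\ d^2\tau^2,\ \frac{c_1s}{K_0L}\Big\},\tag{5}$$
where $a>0$ and $c_1$ is a small constant. Let $\tau'=\tau$ in the shared model and $\tau'=(1-a^2d)\tau$ in the client-specific model. Let $\tau_k=\tau'$ for $k\le d$ and $\tau_k=\tau$ for $d<k\le s$. Put $\sigma_t^2=1-\sum_{k\le t}\tau_k^2$, which is at least $1/2$.

Choose a uniform $s$-subset $S\subset A$ and a uniform ordering $l_1,\dots,l_s$ of it. In the shared model all clients use this ordering. In the client-specific model each client draws its own ordering of $S$.

One sample is generated from independent standard Gaussians $(x_l)_{l\ne j}$, $w$ and $z$ by
$$y=\sum_{k\le s}\tau_kx_{l_k}+\sigma_sw,\qquad x^\circ=a\sum_{k\le d}x_{l_k}-\frac{ad\tau'}{\sigma_s}w,\qquad x_j=x^\circ+\sqrt{1-\operatorname{Var}x^\circ}\,z.$$
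Here $\operatorname{Var}x^\circ\le2a^2d\le1/2$ and $\operatorname{Cov}(x_j,y)=0$. The feature covariance is
$$\Sigma=I+a\sum_{k\le d}(e_{l_k}e_j^{\mathsf T}+e_je_{l_k}^{\mathsf T}).$$
Its spectrum lies in $[1/2,3/2]$, and its inverse is the identity outside a block of size $d+1$. Solving $\Sigma\theta^*=\operatorname{Cov}(x,y)$ gives $T=S\cup\{j\}$ and
$$\theta^*_{l_k}=\frac{\tau'}{1-a^2d}\ \ (k\le d),\qquad\theta^*_{l_k}=\tau\ \ (k>d),\qquad\theta^*_j=-\frac{ad\tau'}{1-a^2d}.$$
The noise variance does not depend on the ordering. In the client-specific model neither does $\theta^*$. The instance is therefore admissible for $\beta\le ad\tau$, and
$$m(ad\tau)^2\ge cL^{-4}\min\Big\{1,\ \frac{\min(s_0,s_\Theta)^2}m,\ \frac{s_*p}B\Big\}.\tag{6}$$

We now introduce the dependence of $x_j$ on $S$ one index at a time. Define
$$r_t=\frac{y-\sum_{k\le t}\tau_kx_{l_k}}{\sigma_t},\qquad\eta_t=\frac{\tau_{t+1}}{\sigma_t},\qquad v_{t+1}=\frac{x_{l_{t+1}}-\eta_tr_t}{\sqrt{1-\eta_t^2}}=\sqrt{1-\eta_t^2}\,x_{l_{t+1}}-\eta_tr_{t+1}.$$
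The pair $(r_t,v_{t+1})$ is an orthogonal transformation of $(x_{l_{t+1}},r_{t+1})$. Hence $y,v_1,\dots,v_t$ is an orthonormal basis for the span of $y,x_{l_1},\dots,x_{l_t}$. Since $x^\circ$ is orthogonal to $y$, we have $x^\circ=\sum_{t\le s}a_tv_t$, where
$$a_t=a\sqrt{1-\eta_{t-1}^2}\,\mathbf 1\{t\le d\}+\frac{\eta_{t-1}a\tau'\min(t,d)}{\sigma_t}\le a\Big(\mathbf 1\{t\le d\}+\frac ds\Big).$$

In *model $t$* we set
$$x_j=\sum_{k\le t}a_kv_k+\nu_tz,\qquad \nu_t^2=1-\sum_{k\le t}a_k^2\ge\tfrac12 .$$
Model $s$ is our instance. Model $0$ does not depend on $j$ and is the reference law. The step sizes $\rho_t=a_{t+1}/\nu_t$ satisfy
$$\rho_t\le4a\le4\tau,\qquad\sum_{t<s}\rho_t^2\le4a^2d,\qquad\sum_{t<s}\frac{\rho_t}{\sqrt{s-t}}\le\frac{8ad}{\sqrt s}.\tag{7}$$

### C. Analysis of One Step

Fix $t<s$ and write $\rho=\rho_t$, $\eta=\eta_t$ and $u=s-t$. Let $U=(l_1,\dots,l_t)$ and $R=S\setminus U$. Stack one client's $m$ samples, and define the vectors
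$$r=r_t,\qquad Z=\frac{X_j-\sum_{k\le t}a_kv_k}{\nu_t},\qquad V_l=\frac{X_l-\eta r}{\sqrt{1-\eta^2}}\quad(l\in A\setminus U).$$
These are functions of the data and of $U$, and they do not involve $R$. In model $t$, the vector $Z$ has law $\gamma$ and is independent of $\mathcal D$. In model $t+1$ with $l_{t+1}=l$, it has density $\mathsf M(V_l,\cdot)$ given $\mathcal D$.

We use two auxiliary laws. The law $Q_U$ is model $t$ with the columns in $A\setminus U$ replaced by fresh Gaussian columns. Under it, $r$ is independent of $X_A$. The law $P_R$ differs from $Q_U$ only in that
$$r=\eta\sum_{l\in R}X_l+\sqrt{1-u\eta^2}\,w',$$
with an independent $w'\sim\gamma$. In the shared model, $P_R$ is exactly model $t$ given $(U,R)$.

First we show that the messages still carry little information about column $j$. Put $I_i(U)=I_{Q_U}(W_i;X_j\mid\mathcal D)$.

**Lemma 6.** *If an event $\mathcal B$ determined by $U$ has probability at least $1/(10s)$, then $\mathbb E[I_i(U)\mid\mathcal B]\le6I_i+e^{-15L}$. Consequently,*
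$$\mathbb P\Big(\sum_iI_i(U)>49K_0\Big)<\frac1{10s}.$$

*Proof.* The channel from $(\mathcal D,X_j)$ to $W_i$ is the same under all our laws. Let $q(\cdot\mid\mathcal D)$ mix the conditional law of $W_i$ under $Q$ with the uniform law on $\{0,1\}^{b_i}$, with weights $1-\varepsilon$ and $\varepsilon$. Put
$$\mathcal J=\mathrm{KL}\big(\mathbb P_{W_i\mid\mathcal D,X_j}\,\|\,q(\cdot\mid\mathcal D)\big).$$
Then $0\le\mathcal J\le B+20L$, $\ \mathbb E_Q\mathcal J\le I_i+2\varepsilon$, and $I_i(U)\le\mathbb E_{Q_U}\mathcal J$.

Under $Q_U$, both $x_A$ and $(y,x_j)$ are standard Gaussian. Their cross-covariance has the row $(\tau_k,a\mathbf 1\{k\le d\})$ at $l_k$ for $k\le t$, and vanishes elsewhere. For two independent copies of $U$, each conditioned on $\mathcal B$, inequality (3) gives
$$\mathbb E2^{|U\cap U'|}\le1+10s\big(e^{s^2/|A|}-1\big)\le4.$$
So Lemma 4 applies to $\Lambda=\mathbb E[dQ_U/dQ\mid\mathcal B]$, and
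$$\mathbb E[I_i(U)\mid\mathcal B]\le\mathbb E_Q[\Lambda\mathcal J]\le6(I_i+2\varepsilon)+6\varepsilon(B+20L).$$
Since $B\le e^{2L}$, this proves the first claim. Applying it to $\mathcal B=\{\sum_iI_i(U)>49K_0\}$ would contradict (2), which proves the second. ∎

Now fix $U$. Let $\mu$ be the law of $Z$ given $(W_i,\mathcal D)$. It is the same under $Q_U$ and under every $P_R$. Define
$$\phi_l=\int\bar{\mathsf M}(V_l,\cdot)\,d(\mu-\gamma),\qquad G_i(R)=\big(\mathbb E_{P_R}[\phi_l\phi_{l'}]\big)_{l,l'\in R}.$$
We have $|\phi_l|\le1$ and $\mathbb E[\phi_l\mid\mathcal D]=0$. Giving $Z$ the density $\tilde{\mathsf M}(V_l,\cdot)$ multiplies the law of $(W_i,\mathcal D)$ by $1+\phi_l$.

The next lemma controls all quadratic forms of $G_i(R)$, in directions that may depend on $R$. A direct use of (4) would lose a factor $m$.

**Lemma 7.** *Let $R$ be a uniform $u$-subset of $A\setminus U$. For any unit vectors $\zeta(R)\in\mathbb R^R$ and any event $\mathcal E$ determined by $R$,*
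$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\zeta^{\mathsf T}G_i\zeta\big]\le C\rho^2I_i(U)\Big(\mathbb P(\mathcal E)+\frac L{\sqrt s}\Big)+e^{-15L}.$$

*Proof.* **Step 1: reduction to finitely many tests.** For $\iota=(z,z')\in\mathbb B^2$ put
$$F_\iota=\sum_{l\in R}\zeta_l\big(\bar{\mathsf M}(V_l,z)-\bar{\mathsf M}(V_l,z')\big).$$
Then $F_\iota^2\le s$. Take an $\varepsilon$-net $\mathcal Z\subset\mathbb B$ with $\log|\mathcal Z|\le CmL$.

Given $(W_i,\mathcal D)$, draw $(z,z')$ from the transportation coupling of $\mu$ and $\gamma$. Project both points onto $\mathbb B$ and round them to $\mathcal Z$, obtaining a pair $\hat\iota$. The law of $\hat\iota$ given $\mathcal D$ does not depend on $R$. Jensen's inequality, with (4) for the rounding error, gives
$$\zeta^{\mathsf T}G_i\zeta\le2\,\mathbb E_{P_R}F_{\hat\iota}^2+\varepsilon.\tag{8}$$
Put $\omega_\iota=C'\rho^2\|z-z'\|_2^2+\varepsilon$ for a large constant $C'$. Since $\mathbb E_{Q_U}\mathrm{KL}(\mu\|\gamma)=I_i(U)$,
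$$\omega_\iota\le C,\qquad\mathbb E_{Q_U}\omega_{\hat\iota}\le C\rho^2I_i(U)+C\varepsilon.\tag{9}$$

**Step 2: a fixed test.** Under $P_R$, the vectors $(V_l)_{l\in R}$ are independent of $r$, and each has law $\gamma$. Their joint covariance is
$$\frac{I-\eta^2\mathbf 1\mathbf 1^{\mathsf T}}{1-\eta^2}\otimes I_m\preceq2I.$$
By Lemma 5, each difference $\bar{\mathsf M}(V_l,z)-\bar{\mathsf M}(V_l,z')$ has sub-Gaussian norm at most $C\rho\|z-z'\|_2$, and its mean is at most $2\varepsilon$ in absolute value. The Gaussian Hölder inequality gives, for all real $x$,
$$\mathbb E_{P_R}\exp\big(x(F_\iota-\mathbb E_{P_R}F_\iota)\big)\le\exp\big(Cx^2\rho^2\|z-z'\|_2^2\big).$$
Also $|\mathbb E_{P_R}F_\iota|\le2\sqrt s\,\varepsilon$. For $C'$ large it follows that
$$\mathbb E_{P_R}\big[\exp(F_\iota^2/\omega_\iota)\mid r\big]\le2.\tag{10}$$

**Step 3: independent pools.** Generate $R$ in three stages. Draw $q=m\lceil\sqrt s\rceil$ disjoint subsets of $A\setminus U$, called pools, each of size $s^2$, uniformly at random. They fit because $p\ge6ms^{5/2}$. Then choose a uniform pool, and finally a uniform $u$-subset of it.

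Fix the pools. Let $\pi_\alpha$ be the uniform law on the $u$-subsets of pool $\alpha$, and put
$$\delta_\alpha=\pi_\alpha(\mathcal E),\qquad \Lambda_R=\frac{dP_R}{dQ_U},\qquad \Lambda_\alpha=\mathbb E_{\pi_\alpha}\Lambda_R.$$
By (3) and Lemma 4, with the second column of $J$ equal to zero,
$$\mathbb E_{Q_U}[\Lambda_\alpha\mathbf 1\{\Lambda_\alpha>6\}]\le6\varepsilon.\tag{11}$$
Define
$$f_\iota=\mathbf 1_{\mathcal E}F_\iota^2/\omega_\iota,\qquad D_{\alpha,\iota}=\mathbf 1\{\Lambda_\alpha\le6\}\,\mathbb E_{\pi_\alpha}[\Lambda_Rf_\iota].$$
The variable $D_{\alpha,\iota}$ depends only on $r$ and the columns in pool $\alpha$. Under $Q_U$ these variables are therefore independent across $\alpha$, given $r$.

When $\Lambda_\alpha\le6$, the weights $\pi_\alpha(R)\Lambda_R/6$ sum to at most one. Convexity gives
$$e^{D_{\alpha,\iota}/6}-1\le\tfrac16\,\mathbb E_{\pi_\alpha}\big[\Lambda_R(e^{f_\iota}-1)\big].$$
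The law of $r$ is the same under $P_R$ and $Q_U$. So (10) yields $\mathbb E_{Q_U}[e^{D_{\alpha,\iota}/6}\mid r]\le e^{\delta_\alpha/6}$.

Let $D^*=\max_{\iota\in\mathcal Z^2}\sum_\alpha D_{\alpha,\iota}$. Markov's inequality and a union bound give
$$Q_U\Big(D^*>\sum_\alpha\delta_\alpha+12\log|\mathcal Z|+6x\Big)\le e^{-x}.$$
Integrating,
$$\mathbb E_{Q_U}\Big(D^*-\sum_\alpha\delta_\alpha-CmL\Big)_+\le6\varepsilon.\tag{12}$$

**Step 4: conclusion.** Change measure from $P_R$ to $Q_U$. Using (11), then (12) and (9), we obtain
$$\begin{aligned}\frac1q\sum_\alpha\mathbb E_{\pi_\alpha}\big[\mathbf 1_{\mathcal E}\,\mathbb E_{P_R}F_{\hat\iota}^2\big]&\le\frac1q\,\mathbb E_{Q_U}[\omega_{\hat\iota}D^*]+6s\varepsilon\\&\le\big(C\rho^2I_i(U)+C\varepsilon\big)\Big(\frac1q\sum_\alpha\delta_\alpha+\frac{CL}{\sqrt s}\Big)+Cs\varepsilon.\end{aligned}$$
The average of $\frac1q\sum_\alpha\delta_\alpha$ over the choice of pools is $\mathbb P(\mathcal E)$. Together with (8), this proves the lemma. ∎

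### D. A Shared Covariance

Here $s\le d^2$. Put $x=a^2d^2K_0L/s$, which is at most $c_1$ by (5). To compare models $t$ and $t+1$, reveal $(U,R)$ and every client's $\mathcal D$ to the server. This can only increase total variation.

Given $(U,R)$, model $t+1$ is a uniform mixture over one index $l\in R$, common to all clients. Replace $\mathsf M$ by $\tilde{\mathsf M}$, at a cost $O(N\varepsilon)$. Let $G=\sum_iG_i$. The $\chi^2$ divergence of the mixture from model $t$ is
$$\frac1{u^2}\sum_{l,l'\in R}\Big[\prod_i\big(1+(G_i)_{ll'}\big)-1\Big]\le\frac1{u^2}\sum_{l,l'\in R}\big(e^{G_{ll'}}-1\big).$$
If $\|G\|\le1$, this is at most
$$\frac{\mathbf 1^{\mathsf T}G\mathbf 1+\|G\|_F^2}{u^2}\le\frac{2\|G\|}u.$$
Given $U$, the total variation of the step is therefore at most
$$\mathbb P(\|G\|>1)+\sqrt{\mathbb E\|G\|/u}+O(N\varepsilon).\tag{13}$$

Suppose that $\sum_iI_i(U)\le49K_0$. Apply Lemma 7 with $\zeta(R)$ a top eigenvector of $G(R)$, and sum over $i$. Taking $\mathcal E$ to be the whole space gives
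$$\mathbb E\|G\|\le C\rho^2K_0L+e^{-14L}.$$
Taking $\mathcal E=\{\|G\|>1\}$ gives
$$\mathbb P(\mathcal E)\le C\rho^2K_0\big(\mathbb P(\mathcal E)+L/\sqrt s\big)+e^{-14L}.$$
Since $\rho^2K_0\le16x$, the coefficient $C\rho^2K_0$ is at most $1/2$ for small $c_1$. Hence
$$\mathbb P(\|G\|>1)\le C\rho^2K_0L/\sqrt s+2e^{-14L}.$$

Insert these bounds in (13) and sum over $t$. Lemma 6 controls the exceptional prefixes $U$. Using (7) and $d/\sqrt s\le d^2/s$, the total variation between the message laws in models $0$ and $s$ is at most
$$\tfrac1{10}+C(x+\sqrt x)+Ce^{-5L}.$$
This is at most $1/4$ for small $c_1$.

### E. Client-Specific Covariances

Now the clients are independent given $S$, and the mixing takes place within each client. Fix a client and a step, and condition on $(U,R)$. Let $\varpi_l=\mathbb P(l_{t+1}=l\mid\mathcal D,U,R)$. After $\mathsf M$ is replaced by $\tilde{\mathsf M}$, the likelihood ratio of $(W_i,\mathcal D)$ between models $t+1$ and $t$ is $1+\sum_{l\in R}\varpi_l\phi_l$.

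The coefficients $\tau_k$ are no longer equal, but $\tau-\tau'=a^2d\tau\le a\tau$. We draw two consequences from this.

*The weights are nearly uniform.* The likelihood of an ordering is proportional to $\exp(-\|Y-X_Ag\|_2^2/(2\sigma_s^2))$, where $g=\sum_k\tau_ke_{l_k}$. Any two such vectors $g$ differ by at most $2d(\tau-\tau')\le\tau$ in $\ell_1$ norm.

Except with probability $Cs\varepsilon$, all $l\in S$ satisfy $\|X_l\|_2^2\le4m$ and $|\langle X_l,w\rangle|\le C\sqrt{mL}$, where $w$ is the true noise vector. On this event, $|\langle X_l,Y-X_Ag\rangle|\le C\sqrt{mL}$ for every ordering. Exchanging two indices then changes the log-likelihood by at most $Ca\tau\sqrt{mL}\le1/\sqrt s$. Hence
$$|\varpi_l-1/u|\le\frac2{u\sqrt s}.$$

*The data law is dominated by $P_R$.* For each ordering of $R$, the covariance of one row of $(X_A,r)$ differs from its value under $P_R$ by at most $C\sqrt s\,a\tau\le C\tau$ in Frobenius norm. The log-likelihood ratio is thus a sum of $m$ independent terms, each with mean $O(\tau^2)$ and centered sub-exponential norm $O(\tau)$. By Bernstein's inequality for such sums, it is at most one except with probability $\varepsilon$.

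These two facts and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_l\varpi_l\phi_l\Big)^2\le C\Big(\frac{\mathbf 1^{\mathsf T}G_i\mathbf 1}{u^2}+\frac{\operatorname{tr}G_i}{us}\Big)+Cs\varepsilon\le\frac{C\|G_i\|}u+Cs\varepsilon.$$
Apply Lemma 7 with a top eigenvector of $G_i$, and then Lemma 6, taking both events to be the whole space. The average of the right side over $(U,R)$ is at most $C\rho_t^2LI_i/(s-t)+e^{-14L}$.

Let $\mathrm H$ be the Hellinger distance. Its square is jointly convex, is subadditive over products, and is bounded by both the $\chi^2$ divergence and the $L^1$ distance. Let $\mathbb H_{i,t}$ be the law of $(W_i,\mathcal D)$ given $S$ in model $t$. Minkowski's inequality and (7) give
$$\mathbb E_S\,\mathrm H^2(\mathbb H_{i,0},\mathbb H_{i,s})\le\Big(\sum_{t<s}\sqrt{\mathbb E_S\,\mathrm H^2(\mathbb H_{i,t},\mathbb H_{i,t+1})}\Big)^2\le\frac{Ca^2d^2LI_i}s+e^{-10L}.$$
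By (2) and (5), the sum over clients is at most $Cc_1+e^{-9L}$. The total variation between models $0$ and $s$ is again at most $1/4$ for small $c_1$.

In both models, (6) now gives the third term of the converse. Taking the best of the three constructions completes the proof of Theorem 1. ∎

## VI. Conclusion

We determined, up to logarithmic factors, the tradeoff between signal strength and total communication for one-shot feature selection with an unknown sparse precision matrix. Beyond a network size of about $m/\min(s_0,s_\Theta)^2$, centralized performance requires about $p\min(s_0,s_\Theta^2)$ bits per client for a shared graph, and $ps_0$ bits for client-specific graphs.

We have not optimized the logarithmic factors or the condition $p\ge6ms_*^{5/2}$; the protocols themselves need only $m\le p$ in its place. The converse does not cover protocols with feedback from the server. Modes 3 and 4 transmit some raw feature rows and give no privacy guarantee.

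## Appendix: Proof of Lemmas

We first record two standard facts about the LASSO. Call a positive semidefinite matrix $H$ *$k$-regular* if
$$\frac{\|v\|_2^2}{2\kappa}\le v^{\mathsf T}Hv\le2\kappa\|v\|_2^2\qquad\text{whenever }\|v\|_1^2\le300\kappa^2k\|v\|_2^2.$$

**(i)** Let $H$ be the sample covariance of at least $CkL$ rows from $\mathcal N(0,\Sigma_i)$. Except with probability $\varepsilon$, we have $|v^{\mathsf T}(H-\Sigma_i)v|\le\|v\|_2^2/(4\kappa)$ on this cone. In particular, $H$ is $k$-regular.

Indeed, let $k'=\lceil300\kappa^2k\rceil$. Chi-square concentration and a net bound the quadratic form by any fixed $\delta>0$ on all $2k'$-sparse unit vectors. By [23, supplement, Lemma 12], it is then at most $27\delta(\|v\|_2^2+\|v\|_1^2/k')$ for all $v$.

**(ii)** Let $H$ be $k$-regular, let $\theta$ be $k$-sparse with support $T_0$, and let $\|\xi\|_\infty\le\lambda/2$. Let $h$ minimize the coercive function
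$$\tfrac12h^{\mathsf T}Hh-\xi^{\mathsf T}h+\lambda\|\theta+h\|_1.\tag{14}$$
Comparison with $h=0$ gives $h^{\mathsf T}Hh\le3\lambda\|h_{T_0}\|_1-\lambda\|h_{T_0^c}\|_1$. Hence
$$\|h\|_1\le4\sqrt k\|h\|_2,\qquad\|h\|_2\le6\kappa\lambda\sqrt k,\qquad h^{\mathsf T}Hh\le18\kappa\lambda^2k.$$
On the support of $\theta+h$, optimality gives $|(Hh)_l|\ge\lambda/2$. So any subset $V$ of that support with $|V|\le300\kappa^2k$ satisfies
$$|V|\lambda^2/4\le\|(Hh)_V\|_2^2\le2\kappa\,h^{\mathsf T}Hh.$$
It follows that $\theta+h$ has at most $144\kappa^2k$ nonzero entries.

*Proof of Lemma 1.* Drop the client index and let $\lambda=C\sqrt{L/m}$ be the LASSO penalty. The error $h$ minimizes (14) with $\theta=\theta^*$, $H=X^{\mathsf T}X/m_1$ and $\xi=X^{\mathsf T}\omega/m_1$. Bernstein's inequality, (i) and (ii) give the first two bounds.

For the third, fix $l$ and put
$$f=\Sigma e_l,\qquad z=Xe_l,\qquad\tilde X=X-zf^{\mathsf T}.$$
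Since $\Sigma_{ll}=1$, the matrix $\tilde X$ is independent of $z$, and $\tilde Xe_l=0$. Define $\tilde H=\tilde X^{\mathsf T}\tilde X/m_1+ff^{\mathsf T}$ and $\tilde\xi=\tilde X^{\mathsf T}\omega/m_1$. With $b=\tilde X^{\mathsf T}z/m_1$ and $\delta=\|z\|_2^2/m_1-1$, we have
$$H-\tilde H=fb^{\mathsf T}+bf^{\mathsf T}+\delta ff^{\mathsf T},\qquad\xi-\tilde\xi=f\,z^{\mathsf T}\omega/m_1.$$
Bernstein's inequality bounds $\|b\|_\infty$, $|\delta|$, $|z^{\mathsf T}\omega|/m_1$ and $\|\tilde\xi\|_\infty$ by $\lambda/2$. By the slack in (i), $\tilde H$ is also $s_0$-regular.

Let $\tilde h$ minimize (14) for $(\tilde H,\tilde\xi)$. It is independent of $z$. The $l$th coordinate of $\tilde H\tilde h-\tilde\xi$ is $f^{\mathsf T}\tilde h$, so optimality gives $|f^{\mathsf T}\tilde h|\le\lambda$. Given $(\tilde X,\omega)$, the variable $b^{\mathsf T}\tilde h$ is centered Gaussian with variance at most $\tilde h^{\mathsf T}\tilde H\tilde h/m_1$. By (ii), $|b^{\mathsf T}\tilde h|\le C\lambda$ outside a further event of probability $\varepsilon$.

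By (ii), $v=h-\tilde h$ has at most $288\kappa^2s_0$ nonzero entries. Monotonicity of the subdifferential of the $\ell_1$ norm gives
$$\frac{\|v\|_2^2}{2\kappa}\le v^{\mathsf T}Hv\le-v^{\mathsf T}(H-\tilde H)\tilde h+v^{\mathsf T}(\xi-\tilde\xi)\le C\lambda\|v\|_2+\lambda\|b\|_\infty\|v\|_1\le C\lambda\|v\|_2.$$
Thus $|f^{\mathsf T}h|\le\lambda+\kappa\|v\|_2\le C\lambda$. A union bound over $l$ finishes the proof. ∎

*Proof of Lemma 2.* The error of row $l$ minimizes (14) with $\theta=\Theta_ie_l$, $\xi=e_l-H\Theta_ie_l$ and $\lambda=C\sqrt{L/k}$. This $\theta$ is $2s_\Theta$-sparse, and Bernstein's inequality gives $\|\xi\|_\infty\le\lambda/2$. Apply (i), (ii) and a union bound. ∎

*Proof of Lemma 4.* Let $k=\lceil20L\rceil$, and choose $c_0$ so that $12mk^2\tau^2\le1$. The noise operator satisfies $T_\varrho\Lambda_J=\Lambda_{\varrho^2J}$. Hypercontractivity therefore gives $\|\Lambda\|_k\le\|\mathbb E_J\Lambda_{(k-1)J}\|_2$.

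For symmetric $\Delta,\Delta'$ of norm less than one, the densities of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\Delta')$ relative to the standard Gaussian law have inner product $\det(I-\Delta\Delta')^{-1/2}$. Hence
$$\|\Lambda\|_k^2\le\mathbb E\det\big(I_2-(k-1)^2J^{\mathsf T}J'\big)^{-m}.$$
We have $\|J^{\mathsf T}J'\|\le2\tau^2|U\cap U'|$, and $k^2$ times this bound is at most $1/6$. The right side is therefore at most
$$\mathbb E\exp\big(8mk^2\tau^2|U\cap U'|\big)\le\mathbb E2^{|U\cap U'|}\le4.$$
Finally, $\mathbb E[\Lambda\mathbf 1\{\Lambda>6\}]\le6^{1-k}2^k\le6\varepsilon$. ∎

*Proof of Lemma 5.* We have
$$\log\mathsf M(v,z)=-\frac m2\log(1-\rho^2)+\frac{2\rho\langle v,z\rangle-\rho^2(\|v\|_2^2+\|z\|_2^2)}{2(1-\rho^2)}.$$
The clipped exponential is $3/2$-Lipschitz and $\rho\sqrt m\le1$, which gives (4).

Fix $z\in\mathbb B$. By symmetry, $\mathsf M(\cdot,z)$ is the density of $\mathcal N(\rho z,(1-\rho^2)I)$. Under both this law and $\gamma$, we have $\|v\|_2\le3\sqrt m$ and $|\langle v,z\rangle|\le C\sqrt{mL}$, except with probability $\varepsilon/3$. On that event,
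$$|\log\mathsf M|\le C(\rho^2m+\rho\sqrt{mL})\le1/3$$
for small $c_0$, so no clipping occurs. Hence $\int|\mathsf M-\bar{\mathsf M}|(\cdot,z)\,d\gamma\le\varepsilon$, which proves the bound on the mean.

Since $\gamma(\mathbb B^c)\le\varepsilon$, it follows that $\iint|\mathsf M-\bar{\mathsf M}|\,d\gamma\,d\gamma\le4\varepsilon$. Finally,
$$\tilde{\mathsf M}(v,z)-\bar{\mathsf M}(v,z)=\int(\mathsf M-\bar{\mathsf M})(v,\cdot)\,d\gamma,$$
which contributes at most another $4\varepsilon$. ∎
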